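\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\hE}{\widehat E}
\newcommand{\cb}{\bar c}

\title{Asymmetric Case of the Locks, Bombs and Testing Model:\\
Near-Optimal Strategies and the Value of the Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Locks, Bombs and Testing (LBT) game, Defender hides $k$ locks in $n$ boxes. Attacker runs an imperfect test on each box and then allocates $m$ bombs. Sonin solved the game for identical boxes. We allow arbitrary box values, arbitrary conditionally independent tests with finitely many outcomes, and arbitrary concave explosion functions. For an explicit quantity $W$, we construct strategies showing that the game value $V$ satisfies $W/2\le V\le 3W$ and $|V-W|\le 6\sqrt{\cb W}$, where $\cb$ is the largest damage to one box. The square-root order is attained with both signs. Suppose further that the tests are binary with error probabilities bounded away from $0$ and $1$, the values have bounded ratios, and the bombs are identical and independent. Then the relative error is $O(1/\sqrt{\min(k,n-k)})$ uniformly in $m$, and the game has a randomized approximation scheme polynomial in $n$ and $m$. Computing $V$ exactly is \#P-hard even in this class.
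\end{abstract}

\noindent\textbf{MSC2020:} 91A27, 90B40, 91A68.

\section{Introduction. From Symmetric to General LBT. Main Results}

The LBT model is an attack-defense game of Colonel Blotto type in which the attacker has noisy intelligence about the defense. It was formulated in (Sonin, 2019) \cite{So19}, which treats, among other cases, uninformative tests and the game with two unequal boxes, one lock and one bomb; see also \cite{SoB}. The variant with independently placed locks was solved for identical boxes in (Liu and Sonin, 2021) \cite{LS}. Our starting point is Theorem 1 of (Sonin, 2023) \cite{So23}. It gives the optimal attack and the value when the number of locks is fixed and all boxes are identical. There symmetry dictates the defense. Finding the defense without symmetry is called Stage 3 in \cite{So23}, and a general algorithm for it is posed as the main open problem.

More recently, (Grabchak, Li and Sonin, 2026) \cite{TF} solved a related one-player problem in which the distribution of the hidden objects is given. Their general solution enumerates all positions, and their efficient solution assumes a uniform prior and identical tests. They also list further papers on LBT, whose texts we have not seen. In security games, (Xu et al., 2015) \cite{Xu15} studied leakage of the status of a single target, and (Xu et al., 2018) \cite{Xu18} proposed maximum entropy defenses against leakage. Our defense has that form. We know of no earlier efficient strategies with proved guarantees for the LBT game with many unequal, imperfectly tested boxes.

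\subsection{Setup}\label{setup}
Defender (DF) locks exactly $k$ of $n$ boxes, $0<k<n$. Put $h=n-k$ and $|y|=\sum_i y_i$. Let $X_i=1$ if box $i$ is \emph{unlocked} and $X_i=0$ otherwise. A position of the locks is thus a point of $\Gamma=\{X\in\{0,1\}^n:|X|=h\}$.

Attacker (AT) observes a signal $S=(S_1,\dots,S_n)$. Each $S_i$ takes finitely many values. Given $X$, the $S_i$ are independent, with
\[
P(S_i=z\mid X)=a_i(z)\ \text{ if }X_i=0,\qquad P(S_i=z\mid X)=b_i(z)\ \text{ if }X_i=1 .
\]
A binary test has outcomes $1$ (plus) and $0$ (minus), sensitivity $a_i=a_i(1)$ and specificity $b_i=b_i(0)$.

AT then allocates $m\ge1$ bombs. A locked box suffers no damage. An unlocked box $i$ with $u$ bombs suffers expected damage $g_i(u)=c_ip_i(u)$, where $c_i$ is its value and $p_i$ its explosion function. We assume only that $g_i(0)=0<g_i(1)$ and that the increments $\Delta_{ij}=g_i(j)-g_i(j-1)$ satisfy $\Delta_{i1}\ge\dots\ge\Delta_{im}\ge0$. Put $\cb=\max_i g_i(m)$. The symmetric model of \cite{So23} has identical binary tests and $g_i(u)=1-q^u$.

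\subsection{Strategies and Value}
Extend $g_i$ and $p_i$ to $[0,m]$ by linear interpolation. AT may then use fractional allocations $u\ge0$, $|u|\le m$. To realize one, she lays consecutive half-open intervals of lengths $u_i$ in $[0,m)$ and gives box $i$ a bomb for each point of $\xi+\mathbb Z$ in the $i$th interval, with $\xi$ uniform on $[0,1)$. The box gets $\lfloor u_i\rfloor$ or $\lceil u_i\rceil$ bombs, with mean $u_i$. Leftover bombs may go anywhere.

A strategy of DF is a distribution $\pi$ on $\Gamma$. With $\alpha_i(s)=P_\pi(X_i=1\mid S=s)$, define
\[
M(y)=\max_{u\ge0,\ |u|\le m}\sum_i y_ig_i(u_i),\qquad v(\pi)=E_\pi M(\alpha(S)),\qquad V=\min_\pi v(\pi).
\]
Here $v(\pi)$ is the expected damage under a best response. It is convex in $\pi$, and $V$ is the value of the zero-sum game. On nonnegative vectors $M$ is monotone, positively homogeneous and subadditive, and $M(y)\le\cb|y|$. A strategy of AT \emph{guarantees} $w$ if its expected damage is at least $w$ for every $X\in\Gamma$.

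\subsection{Main Results}
We replace both budgets by their averages and obtain a number $W$, defined by a minimization over $n+1$ real variables. Theorem \ref{T1} covers every model of Subsection \ref{setup}. It gives strategies of both players showing that
\[
W/2\le V\le 3W,\qquad W-3\sqrt{\cb W}\le V\le W+6\sqrt{\cb W}.
\]
The game is therefore solved asymptotically whenever the total damage is large compared with the damage to one box. For identical boxes our defense is exactly optimal, and in the symmetric model the best response to it is the strategy of \cite{So23}.

Theorem \ref{T2} concerns binary tests with error probabilities bounded away from $0$ and $1$, values of bounded ratio, and $p_i(u)=1-q^u$. For this class it gives a randomized polynomial-time approximation scheme for Stage 3, for all $k$ and $m$, including $m=1$. These solutions are approximate. Theorem \ref{T3} explains why: the exact value is \#P-hard to compute in the same class.

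Section \ref{relax} defines $W$, and Section \ref{prel} contains auxiliary results. Theorem \ref{T1} is proved in Section \ref{main}. Section \ref{compl} presents Theorems \ref{T2} and \ref{T3}, Section \ref{open} lists open problems, and the Appendix contains the longer technical proofs.

\section{The Relaxed Game. General Scheme}\label{relax}
Suppose that AT pays a price $\lambda\ge0$ for each bomb. A box that is unlocked with probability $y$ brings her the profit
\[
f_i(y,\lambda)=\max_{0\le u\le m}\,(yg_i(u)-\lambda u)=\sum_{j=1}^m(y\Delta_{ij}-\lambda)^+ .
\]
Consequently,
\begin{equation}\label{dual}
M(y)\le\lambda m+\sum_i f_i(y_i,\lambda).
\end{equation}
For $x\in[0,1]^n$, let $P_x$ be the law under which the $X_i$ are independent with means $x_i$. Given $S$, they remain independent, with means
\[
\beta_i=\frac{x_ib_i(S_i)}{x_ib_i(S_i)+(1-x_i)a_i(S_i)}
\]
(put $\beta_i=x_i$ if the denominator vanishes). Let $\X=\{x\in[0,1]^n:|x|=h\}$ and define
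\begin{gather}
F_i(x_i,\lambda)=E_xf_i(\beta_i,\lambda)=\sum_z\sum_{j=1}^m\big[x_ib_i(z)(\Delta_{ij}-\lambda)-(1-x_i)a_i(z)\lambda\big]^+,\notag\\
\Phi(x,\lambda)=\lambda m+\sum_iF_i(x_i,\lambda),\qquad W=\min_{x\in\X,\ \lambda\ge0}\Phi(x,\lambda).\label{W}
\end{gather}
Each $F_i$ is convex and nondecreasing in $x_i$, and nonincreasing in $\lambda$. Jensen's inequality and (\ref{dual}) give
\begin{equation}\label{jensen}
F_i(x_i,\lambda)\ge f_i(x_i,\lambda),\qquad \Phi(x,\lambda)\ge M(x).
\end{equation}
In particular $W>0$.

A \emph{local rule} $u$ puts $u_i(z)\in[0,m]$ bombs into box $i$ when $S_i=z$, ignoring the budget. Its expected damage, expected number of bombs and Lagrangian are
\[
G(u,x)=\sum_iE_xX_ig_i(u_i(S_i)),\quad U(u,x)=\sum_iE_xu_i(S_i),\quad L(u,x,\lambda)=\lambda m+G(u,x)-\lambda U(u,x).
\]
Let $\ell_i(\lambda)$ be the number of $j$ with $\Delta_{ij}>\lambda$. A rule is \emph{$\lambda$-admissible} if $u_i(z)\le\ell_i(\lambda)$ for all $i,z$.

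\begin{proposition}\label{P1}
a) $\Phi(x,\lambda)=\max_uL(u,x,\lambda)$, and the maximum is attained by a $\lambda$-admissible rule. Also $\min_{\lambda\ge0}\Phi(x,\lambda)=\max\{G(u,x):U(u,x)\le m\}$.

b) For every $\lambda\ge0$ there is a $\lambda$-admissible rule $u^\lambda$ with $L(u^\lambda,x,\lambda)\ge W$ for all $x\in\X$, and hence for all positions $X\in\Gamma$.
\end{proposition}

\begin{proof}
a) We have $L=\lambda m+\sum_iE_x[\beta_ig_i(u_i(S_i))-\lambda u_i(S_i)]$, so each $u_i(z)$ is optimized separately. Since $\beta_i\le1$, bombs beyond $\ell_i(\lambda)$ bring no profit. The last identity is linear programming duality.

b) $L$ is concave in $u$ and affine in $x$. Apply the minimax theorem to the compact convex set of $\lambda$-admissible rules and to $\X$.
\end{proof}

It remains to restore the two budgets. DF must use exactly $k$ locks, which makes each test informative about the other boxes. AT must use at most $m$ bombs, although the price that exhausts her budget depends on the unknown $X$.

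\section{Preliminary Formulas and Auxiliary Results}\label{prel}
\subsection{Weighted Fermi--Dirac distributions}
For $x\in\X$ let $\pi_x=P_x(\,\cdot\mid |X|=h)$. This is the rejective sampling distribution of (H\'ajek, 1964) \cite{Ha}. For equal $x_i$ it is the uniform, or Fermi--Dirac, distribution.

For $y\in[0,1]^n$ and $0<\theta\le\infty$, let $y^\theta$ be the vector obtained by multiplying all odds by $\theta$. Thus $y_i^\theta=\theta y_i/(1-y_i+\theta y_i)$, and coordinates equal to $0$ or $1$ do not change. Put $\tau^2(y)=\sum_iy_i(1-y_i)$. For $\theta\ge1$ we have $y_i^\theta-y_i=(1-1/\theta)y_i^\theta(1-y_i)$, so
\begin{equation}\label{tilt}
(1-1/\theta)\,\tau^2(y)\le|y^\theta|-|y|.
\end{equation}
The next lemma collects consequences of Newton's inequalities. Point c) is classical.

\begin{lemma}\label{L1}
Let $Y_i$ be independent Bernoulli variables with means $y_i$, and let $h$ be any integer with $P(|Y|=h)>0$. Put $\hat y_i=P(Y_i=1\mid|Y|=h)$ and
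\[
D(y)=(h+1-|y|)^+,\qquad \rho(y)=\min\{1,D(y)/\tau^2(y)\},
\]
with $\rho(y)=1$ if $\tau^2(y)=0$. Then

a) there is $\theta\in(0,\infty]$ with $\hat y\le y^\theta$ and $|y^\theta|\le h+1$;

b) $\sum_i(\hat y_i-y_i)^+\le D(y)$, and $(\hat y_i-y_i)^+\le\rho(y)\hat y_i$ for all $i$;

c) $\operatorname{Cov}(Y_i,Y_j\mid|Y|=h)\le0$ for $i\ne j$.
\end{lemma}

\begin{proof}
Delete the deterministic coordinates and adjust $h$. Put $w_i=y_i/(1-y_i)$.

a) If $h$ equals the number of remaining coordinates, take $\theta=\infty$. Otherwise take $\theta=e_h/e_{h+1}$, where $e_l$ is the $l$th elementary symmetric polynomial of the $w$'s. Let $e'_l$ be the same polynomial without $w_i$, so that $e_l=e'_l+w_ie'_{l-1}$. By Newton's inequality $e'_{h-1}e'_{h+1}\le(e'_h)^2$,
\[
\frac{e'_{h-1}}{e'_h}\le\theta=\frac{e'_h+w_ie'_{h-1}}{e'_{h+1}+w_ie'_h}\le\frac{e'_h}{e'_{h+1}} ,
\]
where the last term may be infinite. The odds of $Y_i=1$ given $|Y|=l$ are $w_ie'_{l-1}/e'_l$. Hence $\hat y_i\le y_i^\theta\le P(Y_i=1\mid|Y|=h+1)$. Sum the second inequality over $i$.

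b) If $\theta\le1$, then $\hat y\le y$. If $\theta>1$, then $\sum_i(\hat y_i-y_i)^+\le|y^\theta|-|y|\le D(y)$. Moreover $y_i\ge y_i^\theta/\theta\ge\hat y_i/\theta$, and $1-1/\theta\le\rho(y)$ by (\ref{tilt}).

c) The covariance is a positive multiple of $e''_{h-2}e''_h-(e''_{h-1})^2\le0$, where $e''$ omits $w_i$ and $w_j$.
\end{proof}

Write $\hE$ for expectation when DF uses $\pi_x$. Conditioning on $S$ and on $|X|=h$ can be done in either order. Hence under $\pi_x$ the true posterior is $\alpha=\hat\beta$, and Lemma \ref{L1}b) gives
\begin{equation}\label{err}
M(\alpha)-M(\beta)\le M((\alpha-\beta)^+)\le\min\{\cb D(\beta),\ \rho(\beta)M(\alpha)\}.
\end{equation}
The first bound is useful when $\tau^2(\beta)$ is small and the second when it is large. The following lemma, proved in the Appendix, controls their product for all tests.

\begin{lemma}\label{L2}
For all $x\in\X$ and $\lambda\ge0$,
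\[
\text{a) }\hE M(\beta)\le\Phi(x,\lambda)+2\cb;\qquad
\text{b) }\hE D(\beta)^2\le\tau^2(x)+6;\qquad
\text{c) }\hE D(\beta)\rho(\beta)\le5 .
\]
\end{lemma}

\subsection{Key lemma: smoothing the price}
AT will average local rules over a distribution of prices that depends only weakly on each single test. This distribution is an exponential mechanism in the sense of (McSherry and Talwar, 2007) \cite{MT}. Stable prices were used for private resource allocation in (Hsu et al., 2016) \cite{Hsu}, and step (\ref{dec}) below is the usual argument that privacy preserves expectations \cite{Dw}. We need no continuity or monotonicity of $u^\lambda$ in $\lambda$.

\begin{lemma}\label{L3}
Let $w,\eta>0$. Suppose that for every $\lambda\ge0$ there is a $\lambda$-admissible rule $u^\lambda$ with $L(u^\lambda,X,\lambda)\ge w$ for all $X\in\Gamma$ and $g_i(u_i^\lambda(z))\le\eta$ for all $i,z$. Then strategy (\ref{att}) below guarantees $w-3\sqrt{\eta w}$.
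\end{lemma}

\begin{proof}
\emph{The strategy.} Put $J=\lceil6\sqrt{w/\eta}\,\rceil$, $\lambda_j=jw/(Jm)$ and $w'=(1-1/J)w$. Define $\tilde u^t=u^{\lambda_j}$ for $t\in[\lambda_{j-1},\lambda_j)$, $1\le j<J$, and $\tilde u^t=0$ for $t\ge w'/m$. For every $t\ge0$ the rule $\tilde u^t$ is $t$-admissible, and
\begin{equation}\label{level}
tm+G(\tilde u^t,X)-tU(\tilde u^t,X)\ge w',\qquad X\in\Gamma .
\end{equation}
Let $\varepsilon=(2\eta w)^{-1/2}$. Given the signal $s$, put $U_t(s)=\sum_i\tilde u_i^t(s_i)$ and $\Psi_s(t)=\int_0^t(m-U_y(s))\,dy$. AT uses the allocation
\begin{equation}\label{att}
u_i(s)=\int_0^\infty\tilde u_i^t(s_i)\,\nu_s(dt),\qquad \nu_s(dt)=C_se^{-\varepsilon\Psi_s(t)}dt,
\end{equation}
where $C_s$ makes $\nu_s$ a probability measure on $[0,\infty)$.

\emph{Feasibility.} We have $\Psi_s(0)=0$, and $\Psi_s'(t)=m$ for large $t$. Direct integration and integration by parts give
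\begin{equation}\label{ibp}
\int(m-U_t(s))\,\nu_s(dt)=C_s/\varepsilon>0,\qquad \int t\,(m-U_t(s))\,\nu_s(dt)=1/\varepsilon .
\end{equation}
The first identity shows that $|u(s)|\le m$ for every $s$.

\emph{Stability.} Let $\bar u_i=\max_{t,z}\tilde u_i^t(z)$. Then $0\le\tilde u_i^t(z)\le\min\{\ell_i(t),\bar u_i\}$, and
\[
\int_0^\infty\min\{\ell_i(t),\bar u_i\}\,dt=\int_0^{\bar u_i}g_i'(y)\,dy=g_i(\bar u_i)\le\eta .
\]
So if $s$ and $s'$ differ in one coordinate, any two values of $\Psi_s-\Psi_{s'}$ differ by at most $\eta$. It follows that $\nu_s\ge\omega\nu_{s'}$, where $\omega=e^{-\varepsilon\eta}$.

Fix $X\in\Gamma$, let $E$ be expectation over $S$, and put $\bar\nu=E\nu_S$. Let $S'$ be $S$ with its $i$th coordinate independently resampled. Then $S'$ has the law of $S$ and is independent of $S_i$. Comparing $\nu_S$ with $\nu_{S'}$, we obtain for every $\phi\ge0$
\begin{equation}\label{dec}
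\omega\int E\phi(t,S_i)\,\bar\nu(dt)\le E\int\phi(t,S_i)\,\nu_S(dt)\le\omega^{-1}\int E\phi(t,S_i)\,\bar\nu(dt).
\end{equation}

\emph{The damage.} Put $K=E\int tU_t(S)\,\nu_S(dt)$. Since $U_t=0$ for $t\ge w'/m$, the identities (\ref{ibp}) give $K\le w'$ and $\int tm\,\bar\nu(dt)=K+1/\varepsilon$. The right inequality in (\ref{dec}) gives $\int tU(\tilde u^t,X)\,\bar\nu(dt)\ge\omega K$. By concavity of the $g_i$, the left inequality in (\ref{dec}), and (\ref{level}), the expected damage is at least
\[
\omega\int G(\tilde u^t,X)\,\bar\nu(dt)\ge\omega\,(w'-K-1/\varepsilon+\omega K)\ge\omega^2w'-1/\varepsilon\ge w'-2\varepsilon\eta w-1/\varepsilon .
\]
The last expression equals $w-w/J-\sqrt{8\eta w}$. Finally, $w/J\le\sqrt{\eta w}/6$ and $1/6+\sqrt8<3$.
\end{proof}

\section{Theorem 1. Strategies and Values}\label{main}

\begin{theorem}\label{T1}
Consider any model of Subsection \ref{setup}. Let $(x^*,\lambda^*)$ attain the minimum in (\ref{W}), and put $\pi_*=\pi_{x^*}$.

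a) Against $\pi_x$, $x\in\X$, for every signal of positive probability,
\begin{equation}\label{alpha}
\alpha_i=\beta_i\,\psi_{-i}(h-1)/\psi(h).
\end{equation}
Here $\psi$ is the convolution of the Bernoulli distributions with means $\beta_1,\dots,\beta_n$, and $\psi_{-i}$ omits the $i$th of them. A best response places bombs one at a time, each into a box with the largest $\alpha_i\Delta_{i,u_i+1}$, where $u_i$ counts the bombs already there. If the boxes are identical, one can take $x^*_i=h/n$, and then $V=v(\pi_*)$.

b) $W/2\le V\le v(\pi_*)\le3W$.

c) $W-3\sqrt{\cb W}\le V\le v(\pi_*)\le W+6\sqrt{\cb W}$. The lower bound is guaranteed by strategy (\ref{att}).

d) There are $\kappa>0$ and two sequences of games with $W/\cb\to\infty$ such that $V\le W-\kappa\sqrt{\cb W}$ along the first and $V\ge W+\kappa\sqrt{\cb W}$ along the second.
\end{theorem}

Point a) contains the strategy of \cite[Theorem 1]{So23}. In the symmetric model with informative tests, $\alpha_i$ takes one value on minus boxes and another on plus boxes, with ratio $r>1$. Resolve ties in favor of minus boxes. A minus box with $j$ bombs is then preferred to a plus box with $l$ bombs exactly when $rq^{j-l}\ge1$. This is Sonin's $d$-uniform-as-possible strategy, with $d=\min\{i\ge1:rq^i<1\}$.

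\begin{proof}
Point a). Formula (\ref{alpha}) is the identity $\alpha=\hat\beta$. Since $\Delta_{ij}$ is nonincreasing in $j$, the procedure selects the $m$ largest of the numbers $\alpha_i\Delta_{ij}$, whose sum is $M(\alpha)$. For identical boxes, $\Phi(\cdot,\lambda)$ and $v$ are convex and invariant under permutations. They are therefore minimized by the constant vector and the uniform distribution, respectively.

For the upper bounds in b) and c) we prove more: for all $x\in\X$ and $\lambda\ge0$,
\begin{equation}\label{upper}
v(\pi_x)\le\min\{3\Phi,\ \Phi+6\sqrt{\cb\Phi}\,\},\qquad \Phi=\Phi(x,\lambda).
\end{equation}

Point b). Let $A$ be the event $|X|\in\{h-1,h\}$. Since $\psi_{-i}(h-1)\le\psi(h-1)+\psi(h)$, formula (\ref{alpha}) gives $\psi(h)\alpha\le P_x(A\mid S)\beta$. Hence, by (\ref{dual}),
\[
P_x(|X|=h)\,v(\pi_x)\le E_x[1_AM(\beta)]\le\lambda mP_x(A)+\sum_iE_x[1_Af_i(\beta_i,\lambda)].
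\]
By (Darroch, 1964) \cite{Da}, if a sum of independent Bernoulli variables has an integer mean, that mean is a mode. The conditional probability of $A$ given $(X_i,S_i)$ has, for some integer $j$, the form
\[
P_x\Big(\sum_{l\ne i}X_l\in\{j,j+1\}\Big)\le P_x(|X|\in\{j,j+1,j+2\})\le3P_x(|X|=h).
\]
The same bound follows for $P_x(A)$. Thus $v(\pi_x)\le3\Phi$.

For the lower bound take $\lambda=W/(2m)$ and the rule $u=u^\lambda$ of Proposition \ref{P1}. AT multiplies every $u_i(S_i)$ by $m/\max\{m,\sum_ju_j(S_j)\}$, which gives a feasible allocation. As $u_i\le m$, this factor is at least $m/(m+\sum_{j\ne i}u_j(S_j))$, and given $X$ the latter is independent of $S_i$. By concavity of $g_i$ and Jensen's inequality, the expected damage is at least
\[
\frac{m\,G(u,X)}{m+U(u,X)}\ge\frac{m\,(W-\lambda m+\lambda U(u,X))}{m+U(u,X)}=\frac W2 .
\]

Point c). The lower bound follows from Proposition \ref{P1} and Lemma \ref{L3} with $w=W$ and $\eta=\cb$. For the upper bound, rescale so that $\cb=1$ and write $v=v(\pi_x)=\hE M(\alpha)$. By (\ref{err}), Lemma \ref{L2} and the Cauchy--Schwarz inequality,
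\[
v\le\Phi+2+\hE\sqrt{D(\beta)\rho(\beta)M(\alpha)}\le\Phi+2+\sqrt{5v}.
\]
Hence $\sqrt v\le\sqrt5/2+\sqrt{\Phi+13/4}$, and so $v\le\Phi+\sqrt{5\Phi}+9$. For $\Phi\ge8$ this is at most $\Phi+6\sqrt\Phi$. For $\Phi<8$ we have $v\le3\Phi\le\Phi+6\sqrt\Phi$. This proves (\ref{upper}).

Point d) follows from Examples \ref{E1} and \ref{E2} below.
\end{proof}

\subsection{Application of Theorem \ref{T1}}\label{appl}
For rational data and an accuracy $0<\epsilon<1$, the following steps take time polynomial in $n$, $m$, the input length and $1/\epsilon$.

1. For fixed $\lambda$, the minimum of $\Phi(x,\lambda)$ over $\X$ is a linear program of polynomial size. Its dual gives $u^\lambda$.

2. By (\ref{jensen}) and the choice $\lambda=0$, we have $W_0\le W\le n\cb$ with $W_0=\min_i\Delta_{i1}/n$. Perform Step 1 for $\lambda m=\epsilon W_0(1+\epsilon)^j$, $j=0,1,\dots$, until $\lambda m\ge n\cb$. Rounding $\lambda^*$ up to this grid increases $\lambda m$ by at most $\epsilon W$ and increases no $F_i$. So the best pair $(x,\lambda)$ found has $W\le\Phi\le(1+\epsilon)W$.

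3. DF samples from $\pi_x$ box by box, computing the conditional probabilities by convolution. Bound (\ref{upper}) applies.

4. AT uses (\ref{att}) with $w=\Phi/(1+\epsilon)$ and $\eta=\cb$. This requires at most $\lceil6\sqrt n\,\rceil$ local rules and, for each signal, the integration of a piecewise exponential density.

Both examples are symmetric, with $n=2h$, $c_i=1$, $a_i=b_i=2/3$ and $x_i^*=1/2$. Thus $\beta_i=2/3$ after a minus and $\beta_i=1/3$ after a plus. Let $N_1$ and $N_2$ count the minuses in locked and unlocked boxes, and put $N=N_1+N_2$. The variables $N_1\sim Bin(h,1/3)$ and $N_2\sim Bin(h,2/3)$ are independent. As $h\to\infty$, the $(N_i-EN_i)/\sqrt h$ converge in law to independent centered normal variables $Z_i$ of variance $2/9$. Put $Z=Z_1+Z_2$. Bounded second moments justify the convergence of expectations below.

\begin{example}\label{E1}
Let $q=0$ and $m=h$. The price $\lambda=1/2$ gives $W\le2h/3$. The rule ``one bomb per minus'' gives equality, by Proposition \ref{P1}a). The best response to $\pi_*$ bombs minus boxes first, choosing at random among boxes of equal sign. Therefore
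\[
V=E\Big[N_2-(N-h)^+\frac{N_2}{N}+(h-N)^+\frac{h-N_2}{2h-N}\Big],\qquad \frac{V-W}{\sqrt h}\to-\frac13EZ^+<0,
\]
where terms with a zero denominator are read as $0$.
\end{example}

\begin{example}\label{E2}
Let $q=1/2$, $h$ be even and $m=3h/2$. The price $1/6$ and the rule ``one bomb per minus, half a bomb per plus'' give $W=5h/12$. Outside an event of exponentially small probability, $|N-h|\le h/4$. In that case let AT put one bomb into each minus box. She puts the other $m-N$ bombs into distinct random minus boxes if $N>h$, and into distinct random plus boxes otherwise. Given $N_1,N_2$, the damage is
\[
\frac{N_2}2+\frac{m-N}6+(m-N)\Big[1_{N>h}\frac{N_2-2N_1}{12N}+1_{N\le h}\frac{h+N_1-2N_2}{6(2h-N)}\Big].
\]
The first two terms have total mean $W$. Also $E(Z_2-2Z_1\mid Z)=E(Z_1-2Z_2\mid Z)=-Z/2$. Since $V=v(\pi_*)$,
\[
\liminf\frac{V-W}{\sqrt h}\ge\Big(-\frac1{48}+\frac1{24}\Big)EZ^+>0 .
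\]
\end{example}

\section{Theorems 2 and 3. The Complexity of Stage 3}\label{compl}
When $W$ is comparable to $\cb$ or smaller, as for $m=1$, Theorem \ref{T1} determines $V$ only up to a constant factor. We remove this limitation for the following class. For $0<\delta\le1/2$, call a game \emph{$\delta$-regular} if its tests are binary and, for some $0\le q<1$ and all $i$,
\[
\delta\le a_i,b_i\le1-\delta,\qquad\delta\le c_i\le1,\qquad p_i(u)=p(u)=1-q^u\quad(u=1,\dots,m).
\]
Put $n_0=\min(k,n-k)$ and $B=np(m/n)$. By concavity, $\sum_ip(u_i)\le B$ whenever $|u|\le m$. The allocation $u_i=m/n$, together with (\ref{jensen}) and Proposition \ref{P1}a), shows that
\begin{equation}\label{B}
\delta hB/n\le V\le B,\qquad \delta hB/n\le W\le B .
\end{equation}

\begin{theorem}\label{T2}
a) In every $\delta$-regular game, for all $m$ and $q$,
\[
|V-W|\le10\,\delta^{-4}n_0^{-1/2}\,W .
\]
b) Fix $\delta$ and $\epsilon>0$. There is a randomized algorithm for $\delta$-regular games with rational data, polynomial in $n$, $m$ and the input length, that with probability at least $2/3$ returns a strategy $\pi$ of DF with $v(\pi)\le(1+\epsilon)V$ and a strategy of AT guaranteeing $(1-\epsilon)V$. Both can be played in polynomial time.
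\end{theorem}

For $\delta\le1/3$, Examples \ref{E1} and \ref{E2} show that the order $n_0^{-1/2}$ cannot be improved.

\begin{proof}
The Appendix proves the following two statements for $\delta$-regular games.

(i) The rules $u^\lambda$ of Proposition \ref{P1} can be chosen with $g_i(u_i^\lambda(z))\le4W/(\delta^3n_0)$.

(ii) From any $x\in\X$ and $\lambda\ge0$ one can compute in polynomial time $x'\in\X$ with $v(\pi_{x'})\le(1+10\delta^{-4}n_0^{-1/2})\Phi(x,\lambda)$.

By (i) and Lemma \ref{L3}, $V\ge(1-6\delta^{-3/2}n_0^{-1/2})W$. Together with (ii), this gives a).

For b), suppose first that $n_0$ exceeds a sufficiently large constant depending on $\delta$ and $\epsilon$. Run the steps of Subsection \ref{appl} with accuracy $\epsilon/4$. Replace $x$ by $x'$, and take $\eta=4\Phi/(\delta^3n_0)$. The condition $g_i(u_i(z))\le\eta$ only adds upper bounds on the $u_i(z)$ to the linear programs, and by (i) the level $W$ remains attainable. Lemma \ref{L3} and (ii) give the required guarantees.

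Otherwise $|\Gamma|\le n^{n_0}$ is polynomial, and we use the multiplicative weights algorithm of (Freund and Schapire, 1999) \cite{FS}. On any $R$ loss vectors in $[0,B]^\Gamma$, its average loss exceeds that of the best fixed position by $O(B\sqrt{\log|\Gamma|/R})$. In round $t$, let $\pi_t$ be its distribution and $\varphi_t$ a best response. For a given signal, $\varphi_t$ is computed in polynomial time by Bayes' formula and greedy allocation. For each $X\in\Gamma$, simulate one signal and take the damage caused by $\varphi_t$ as the loss of $X$.

These losses are conditionally unbiased. By the Azuma--Hoeffding inequality and a union bound, with probability at least $2/3$ the regret bound also holds for the expected losses, with a larger constant. Let $\bar\pi$ and $\bar\varphi$ be the uniform mixtures of the $\pi_t$ and of the $\varphi_t$. Since $v$ is convex, $v(\bar\pi)$ exceeds the guarantee of $\bar\varphi$ by $O(B\sqrt{\log|\Gamma|/R})$. By (\ref{B}), $R=O(n^2\log|\Gamma|/(\delta\epsilon)^2)$ rounds suffice.
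\end{proof}

\begin{theorem}\label{T3}
Computing $V$ exactly is \#P-hard under polynomial-time Turing reductions, even for $\frac1{10}$-regular games with $k=1$, $m=n-1$ and $q=0$.
\end{theorem}

The proof is in the Appendix. It embeds into the LBT game the hardness argument for Chow parameters of (Gopalan, Nisan and Roughgarden, 2015) \cite{GNR}.

\section{Some Remarks. Open Problems}\label{open}
The formulas of \cite{So23} can be evaluated in polynomial time. By Theorem \ref{T3}, they have no exact counterpart with this property for unequal boxes, unless $\mathrm{FP}=\#\mathrm P$.

Three questions remain. The first is whether an approximation scheme exists without $\delta$-regularity; by Theorem \ref{T1}, only games with bounded $W/\cb$ are in doubt. The second is whether the running time in Theorem \ref{T2} can be made polynomial in $1/\epsilon$; in our algorithm the degree of the polynomial depends on $\delta$ and $\epsilon$. The third is to find the best constants in Theorem \ref{T1}.

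\section{Appendix. Technical Proofs}
\subsection{Proof of Lemma \ref{L2}}
Lemma \ref{L1}b) with $y=x$, and the equality $|\hat x|=|x|$, give
\begin{equation}\label{marg}
\sum_i(\hat x_i-x_i)^+=\sum_i(x_i-\hat x_i)^+\le1 .
\end{equation}
For functions $\zeta_i$ of $(X_i,S_i)$, put $\kappa_i=\sum_zb_i(z)\zeta_i(1,z)-\sum_za_i(z)\zeta_i(0,z)$. The tests are conditionally independent, so
\begin{equation}\label{cov}
\hE\zeta_i-E_x\zeta_i=\kappa_i(\hat x_i-x_i),\qquad\operatorname{Cov}(\zeta_i,\zeta_j)=\kappa_i\kappa_j\operatorname{Cov}(X_i,X_j)\quad(i\ne j).
\end{equation}
Here and below, variances and covariances refer to $\pi_x$.

a) Apply (\ref{marg}) and (\ref{cov}) to $\zeta_i=f_i(\beta_i,\lambda)\in[0,\cb]$, and use (\ref{dual}).

b) Take $\zeta_i=X_i-\beta_i$. If $x_i\in\{0,1\}$, then $\zeta_i=0$ almost surely, and we omit this index. Put $t_i=E_x\beta_i(1-\beta_i)\le x_i(1-x_i)$ and $t=\sum_it_i$. We have $E_x\zeta_i=0$ and $E_x\zeta_i^2=t_i$. Also $\kappa_ix_i(1-x_i)=E_xX_i\zeta_i=t_i$, so $0\le\kappa_i\le1$.

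Under $\pi_x$ we have $\sum_i\zeta_i=h-|\beta|$. By (\ref{marg}) and (\ref{cov}), this sum has mean in $[-1,1]$. By Lemma \ref{L1}c), its variance is at most $\sum_i\hE\zeta_i^2$. Applying (\ref{marg}) and (\ref{cov}) to $\zeta_i^2\in[0,1]$ bounds the latter by $t+2$. Hence
\[
\hE D(\beta)^2\le\hE(h-|\beta|+1)^2\le t+6\le\tau^2(x)+6 .
\]

c) Take $\zeta_i=\beta_i(1-\beta_i)\in[0,1/4]$ and put $T=\hE\tau^2(\beta)$. By (\ref{marg}) and (\ref{cov}), $t\le T+1/2$, so $\hE D^2\le T+7$. If $T\le18$, then $\hE D\rho\le\hE D\le5$.

Let $T>18$. Split the indices into two groups by the sign of $\kappa_i$. Within each group the covariances are nonpositive, so $\operatorname{Var}\tau^2(\beta)\le2\sum_i\hE\zeta_i^2\le T/2$. By Chebyshev's inequality, the event $\tau^2(\beta)<T/2$ has probability at most $2/T$. Use $D\rho\le D$ on this event and $D\rho\le2D^2/T$ outside it. The Cauchy--Schwarz inequality gives
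\[
\hE D\rho\le\sqrt{\frac{2(T+7)}T}+\frac{2(T+7)}T\le\frac53+\frac{25}9<5 .\qquad\qed
\]

\subsection{Proofs of statements (i) and (ii) in Theorem \ref{T2}}
\emph{Proof of (i).} Put $\mu_0=4W/(\delta^2n_0)$. We first show that
\begin{equation}\label{lip}
\Phi(x,\lambda)+\mu_0(h-|x|)^+\ge W\qquad\text{for all }x\in[0,1]^n,\ \lambda\ge0 .
\end{equation}
This is clear if $\lambda m\ge W$. For $|x|\ge h$ it follows from the monotonicity of the $F_i$. Otherwise put $t=(h-|x|)/(n-|x|)\le(h-|x|)/k$ and $y_i=x_i+t(1-x_i)$, so that $y\in\X$.

By Proposition \ref{P1}a), some rule $u$ has $G(u,y)\ge W$ and $U(u,y)\le m$. Each test outcome has probability at least $\delta$, so $\sum_{i,z}u_i(z)\le m/\delta$. Hence $U(u,x)\le m+tm/\delta$. With $\bar u_i=\sum_zb_i(z)u_i(z)$, concavity gives
\[
G(u,y)-G(u,x)\le t\sum_ip(\bar u_i)\le\frac t\delta\sum_ip(\delta\bar u_i)\le\frac{tB}\delta .
\]
As $\lambda m<W\le B$, we obtain $\Phi(x,\lambda)\ge L(u,x,\lambda)\ge W-2tB/\delta$. Now (\ref{lip}) follows from (\ref{B}) and $n/(hk)\le2/n_0$.

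By (\ref{lip}) and the minimax theorem, there are a $\lambda$-admissible rule $u$ and a number $\mu\in[0,\mu_0]$ with $L(u,x,\lambda)+\mu(h-|x|)\ge W$ for all $x\in[0,1]^n$. Put
\[
I_i=\sum_zb_i(z)\big[g_i(u_i(z))-\lambda u_i(z)\big],\qquad O_i=\lambda\sum_za_i(z)u_i(z).
\]
The last inequality is equivalent to $\lambda m+\mu h+\sum_i\min\{I_i-\mu,-O_i\}\ge W$. Whenever $I_i+O_i>\mu$, scale $u_i(\cdot)$ down until $I_i+O_i=\mu$. The $i$th minimum equals $-O_i$ both before and after this change, so it does not decrease. The resulting rule is admissible and has $L(u,x,\lambda)\ge W$ on $\X$. By admissibility all summands of $I_i$ are nonnegative. Therefore $\delta g_i(u_i(z))\le I_i+O_i\le\mu_0$. \qed

\medskip
\noindent\emph{Proof of (ii).} Write $p=1-q$. If $\lambda\le\delta p/4$, keep $x$. If $\lambda>\delta p/4$, put $\xi=\min\{\delta^2/4,h/n\}$. Since $\beta_i\le x_i/\delta$ and $\Delta_{ij}\le p$, we have $F_i(\xi,\lambda)=0$. Raise the coordinates below $\xi$ to $\xi$, and lower the others, not below $\xi$, to restore the sum $h$. This does not increase $\Phi$, and it gives $\tau^2(x)\ge\xi k\ge\delta^2n_0/4$. The resulting vector is $x'$. We denote it again by $x$, and put $\Phi=\Phi(x,\lambda)$ and $\sigma^2=\tau^2(x)$.

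\emph{Case 1: $\sigma^2<\delta^2n_0/4$.} Then $\lambda\le\delta p/4$. The coordinates below $1/2$ sum to at most $2\sigma^2<h/2$, so at least $h/2$ boxes have $x_i\ge1/2$. For each of them, by (\ref{jensen}),
\[
F_i(x_i,\lambda)\ge\frac\delta2\sum_{j=1}^m(pq^{j-1}-p/2)^+\ge\frac{\delta\,p(m)}{24}.
\]
Indeed, the terms with $q^{j-1}\ge3/4$ are at least $pq^{j-1}/3$, and the corresponding $pq^{j-1}$ sum to at least $\min\{p(m),1/4\}\ge p(m)/4$. Hence $\cb\le48\Phi/(\delta n_0)$. By (\ref{upper}), $v(\pi_x)\le(1+42(\delta n_0)^{-1/2})\Phi$, which suffices because $\delta\le1/2$.

\emph{Case 2: $\sigma^2\ge\delta^2n_0/4$.} It is enough to prove $v(\pi_x)\le(1+5\delta^{-3}\sigma^{-1})\Phi$. For $\sigma^2<2$ this follows from $v(\pi_x)\le3\Phi$, so let $\sigma^2\ge2$.

The likelihood ratios lie in $[\delta,1/\delta]$. Therefore $x^\delta\le\beta\le x^{1/\delta}$ and $\tau^2(\beta)\ge\delta\sigma^2$. Let $\theta$ be given by Lemma \ref{L1}a) for $y=\beta$. Then $|x^{\delta\theta}|\le|\beta^\theta|\le h+1$, and (\ref{tilt}) forces $\delta\theta\le2$. Thus $\alpha\le x^{\theta/\delta}\le2\delta^{-2}x$, and $M(\alpha)\le2\delta^{-2}\Phi$ by (\ref{jensen}). By (\ref{err}) and Lemma \ref{L2}b),
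\[
v(\pi_x)-\hE M(\beta)\le\frac{2\Phi}{\delta^2}\cdot\frac{\sqrt{\sigma^2+6}}{\delta\sigma^2}\le\frac{4\Phi}{\delta^3\sigma}.
\]
Apply Lemma \ref{L1}b) to $x$, and to $1-x$ with $k$ in place of $h$. It shows that $\hat x_i$ and $x_i$ differ by at most $\sigma^{-2}$. Each outcome of $S_i$ has $P_x$-probability at least $\delta$, so under $\pi_x$ its probability grows by a factor of at most $1+1/(\delta\sigma^2)$. By (\ref{dual}), $\hE M(\beta)\le(1+1/(\delta\sigma^2))\Phi$. Adding the two estimates completes the proof. \qed

\subsection{Proof of Theorem \ref{T3}}
\emph{The games.} For rational $y\in[2/5,1]^d$, take $n=d+2$, $k=1$, $m=d+1$ and $q=0$. Boxes $j=1,\dots,d$ have $c_j=9y_j+1/2\in[4.1,9.5]$, $a_j=3/4$ and $b_j=1/2$. Two more boxes, $0$ and $*$, have $c_0=10$, $c_*=1$ and $a=b=1/2$. Dividing the values by $10$ makes the game $\frac1{10}$-regular. A best response bombs every box except one with the smallest $c_i\alpha_i$.

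Put $\sigma_j=2S_j-1$, $j=1,\dots,d$, and let $E$ denote the uniform average over $\{-1,1\}^d$. If the lock is in box $0$ or $*$, then $\sigma$ is uniform. If it is in box $j$, then $\sigma$ has density $1+\sigma_j/2$. Let AT spare box $*$ with probability $f(\sigma)\in[0,1]$, and box $0$ otherwise. Put $f_j=Ef(\sigma)(1+\sigma_j/2)$ and $C=1+\sum_{j=1}^dc_j$. With the lock in box $0$, $j$ or $*$, the damage is, respectively,
\[
C-Ef,\qquad C+9f_j-c_j,\qquad C-1+10Ef .
\]
We claim that
\begin{equation}\label{hard}
V=C+\chi(y),\qquad\chi(y)=\max_f\min\{-Ef,\ 9f_1-c_1,\dots,9f_d-c_d\}.
\end{equation}

Clearly $\chi\le0$, and $f\equiv1$ shows that $\chi\ge-1$. An optimal $f$ therefore has $9f_j\ge c_j-1\ge3$, so $Ef\ge\frac23f_j\ge\frac29$. With the lock in box $*$ the damage is then at least $C$. Thus $V\ge C+\chi$.

By the minimax theorem, $\chi$ is the minimum, over distributions $\pi$ on $\{0,1,\dots,d\}$, of
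\[
E\Big(9\sum_{j\ge1}\pi_j(1+\sigma_j/2)-\pi_0\Big)^+-\sum_{j\ge1}\pi_jc_j .
\]
Where $\pi_0<\frac92\sum_{j\ge1}\pi_j$, this expression equals $\sum_{j\ge1}\pi_j(9-c_j)-\pi_0$. As $c_j<10$, it decreases when a little mass is moved to box $0$. So a minimizer has $\pi_0\ge\frac92\sum_{j\ge1}\pi_j$. Under this prior the posterior probability of a lock in box $j\ge1$ is at most $\frac32\pi_j/\pi_0\le\frac13$. Hence $c_j\alpha_j>1=c_*\alpha_*$ for every signal, and a best response spares box $0$ or $*$. The tests of these two boxes carry no information, so this response has the form considered above. Therefore $v(\pi)=C+\chi$, which proves (\ref{hard}).

\emph{The reduction.} Consider the convex polytope
\[
K=\{y\in[2/5,1]^d:\ \text{some }f\text{ has }Ef\le1/2\text{ and }f_j\ge y_j\text{ for all }j\}.
\]
By (\ref{hard}), a point $y\in[2/5,1]^d$ lies in $K$ if and only if $V\ge C-1/2$. An oracle for $V$ thus decides membership in $K$. Moreover $[2/5,1/2]^d\subset K\subset[0,1]^d$. We use the following result \cite[Section 4.3]{GLS}: given a membership oracle for a convex body, a ball inside it and a ball containing it, the maximum of a rational linear function can be found to within $2^{-l}$ in time polynomial in $l$ and the input length.

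Let $w$ be a vector of positive integers. If $Ef\le1/2$, then
\[
\sum_jw_jf_j=Ef\cdot\sum_jw_j+\tfrac12E\,f(\sigma)(w\cdot\sigma)\le\tfrac12\sum_jw_j+\tfrac12E(w\cdot\sigma)^+ .
\]
Equality holds for $f=1_{w\cdot\sigma>0}+\frac121_{w\cdot\sigma=0}$. This $f$ is monotone with mean $1/2$, so $f_j\in[1/2,1]$ and $(f_1,\dots,f_d)\in K$. Maximizing $w\cdot y$ over $K$ therefore determines $E(w\cdot\sigma)^+$, and determines it exactly, since it is a multiple of $2^{-d}$. Do the same for the vector $(w,1)$. Then
\[
E(w\cdot\sigma+\sigma_{d+1})^+-E(w\cdot\sigma)^+=\tfrac12P(w\cdot\sigma=0).
\]
Computing the last probability is the \#P-complete problem \#Partition; see \cite[Appendix A]{GNR}. \qed

\end{document}
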